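# Bounding the Conditional Value-at-Risk of Cumulative Costs via Auxiliary Distributions with Bounded Stagewise Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Pariente and Indelman bound $\operatorname{CVaR}_\alpha(X)$ through an auxiliary variable whose CDF is within $\epsilon$ of that of $X$. We extend their theorem to a sum of $n$ dependent costs, each of whose conditional laws is within $\epsilon$ of an auxiliary law and shares its first $k$ moments. Their theorem is the case $n=1$, $k=0$. For $k\le1$ we find the exact extreme values of the CVaR for all $n$, $\epsilon$ and $\alpha$. For every $k$ we determine the worst-case error at long horizons and small $\alpha$, up to constants depending only on $k$. The factor $1/\alpha$ of the single-stage bound becomes a power of $\ln(1/\alpha)$. With two matched moments the error is $O(\sqrt\epsilon)$ uniformly in the horizon, and no fixed number of further moments improves this rate.

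## 1 Introduction

Risk-averse planners often evaluate a policy by the Conditional Value-at-Risk (CVaR) of its cumulative cost. When the true model is expensive to simulate, a cheaper one is used in its place, and a safety guarantee must account for the substitution.

Pariente and Indelman (2025) give such a guarantee from a uniform bound on the difference of two cumulative distribution functions (CDFs). Their later work (2026) applies it to returns in partially observable planning. For a single variable their bounds are attained, so they cannot be tightened under the same hypotheses. On a cumulative cost, however, they allow the misplaced probability to sit at the largest possible total, which grows linearly with the horizon.

We impose the same hypothesis stage by stage, and make three contributions:

1. We obtain exact bounds at every horizon, with or without matched means. They contain the theorem of Pariente and Indelman (Theorem 4.1).
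2. We obtain matching upper and lower bounds on the error for any number of matched moments. They are sharp jointly in the horizon, discrepancy, confidence level and variance (Theorems 4.2 and 4.3).
3. We show that two matched moments give a guarantee that is independent of the horizon, also when the auxiliary law is estimated from samples (Corollaries 4.4 and 5.1).

The supplemental material contains the proofs of Theorems 4.2 and 4.3.

## 2 Preliminaries

For an integrable $Z$, write $\pi_Z(t)=\mathbb E(Z-t)^+$ and $q_\alpha^Z=\inf\{x:F_Z(x)>1-\alpha\}$. Then $P(Z>q_\alpha^Z)\le\alpha\le P(Z\ge q_\alpha^Z)$, and
$$\operatorname{CVaR}_\alpha(Z)=\min_t\Big\{t+\frac{\pi_Z(t)}\alpha\Big\}=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(v)\,dv .$$
The minimum is attained at $q_\alpha^Z$, and CVaR is monotone and subadditive (Rockafellar and Uryasev 2000; Acerbi and Tasche 2002). Evaluating each objective at the other's minimizer gives
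$$\frac{(\pi_X-\pi_Y)(q_\alpha^X)}{\alpha}\le\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(Y)\le\frac{(\pi_X-\pi_Y)(q_\alpha^Y)}{\alpha}.\tag{1}$$

We state the result to be extended in its 2026 form, which includes a factor $1/\alpha$ omitted from the last case in 2025.

**Theorem 2.1** (Pariente and Indelman 2025, 2026).

1. *Suppose $X,Y\le b$ and $F_Y-F_X\le\epsilon$. Then $\operatorname{CVaR}_\alpha(X)\le\frac\epsilon\alpha b+(1-\frac\epsilon\alpha)\operatorname{CVaR}_{\alpha-\epsilon}(Y)$ if $\alpha>\epsilon$. Otherwise the bound is $b$.*
2. *Suppose $X,Y\ge a$ and $F_X-F_Y\le\epsilon$. Then $\operatorname{CVaR}_\alpha(X)\ge(1+\frac\epsilon\alpha)\operatorname{CVaR}_{\alpha+\epsilon}(Y)-\frac\epsilon\alpha\operatorname{CVaR}_\epsilon(Y)$ if $\alpha+\epsilon\le1$. Otherwise the bound is $\frac1\alpha[\mathbb EY-\epsilon\operatorname{CVaR}_\epsilon(Y)+(\alpha+\epsilon-1)a]$.*

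The same CDF envelopes underlie the confidence bounds of Thomas and Learned-Miller (2019). Liang and Luo (2023) show that they are extremal for every monotone risk measure.

The use of matched moments to compare sums goes back to Lindeberg. El Karoui and Jiao (2009) give corrected Gaussian and Poisson approximations of $\pi_Z$ for independent sums. Mattner (2024) proves a Berry–Esseen bound that shrinks when the summands are close to normal, and Roos (2010) compares convolutions in total variation. For martingales, Bolthausen (1982) and Fan, Grama and Liu (2013) bound the absolute and relative errors of normal approximation. Our setting combines dependent summands with an arbitrary, possibly discrete, reference law, and requires an error that vanishes with $\epsilon$ and is relative to the tail mass.

We use the following form of the Berry–Esseen theorem. If a sum of independent $[0,1]$-valued variables has variance $s^2$, its CDF is uniformly within $1/s$ of the normal CDF with the same mean and variance.

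## 3 Problem Formulation

Let $Y=Y_1+\dots+Y_n$, where the $Y_j\in[0,1]$ are independent with CDFs $G_j$. Let $X=X_1+\dots+X_n$, where the $X_j\in[0,1]$ are adapted to a filtration $(\mathcal F_j)$. Denote by $F_j$ the conditional CDF of $X_j$ given $\mathcal F_{j-1}$. Other bounded ranges follow by rescaling.

For $\epsilon\in(0,1]$ and an integer $k\ge0$, call $X$ **$(\epsilon,k)$-admissible** if, almost surely and for every $j$,
$$\sup_x|F_j(x)-G_j(x)|\le\epsilon,\qquad\int x^m\,dF_j=\int x^m\,dG_j\quad(1\le m\le k).$$
Within these constraints, $F_j$ may depend on the whole history. We seek bounds on $\operatorname{CVaR}_\alpha(X)$ in terms of the $G_j$. We also seek the size of the worst-case error
$$\Delta_k(n,\epsilon,\sigma,\alpha)=\sup|\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(Y)|,$$
where the supremum is over all auxiliary laws with $\operatorname{Var}Y_j\ge\sigma^2>0$ and all $(\epsilon,k)$-admissible $X$.

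## 4 Theoretical CVaR Bounds

Take $(Y_j)$ independent of $\mathcal F_n$. Put $S_j=X_1+\dots+X_j$ and $R_j=Y_{j+1}+\dots+Y_n$. The hybrid sums $H_j=S_j+R_j$ are themselves admissible, and they run from $H_0=Y$ to $H_n=X$. With $f_j(x)=\mathbb Ef(x+R_j)$, telescoping gives Lindeberg's identity
$$\mathbb Ef(X)-\mathbb Ef(Y)=\sum_{j=1}^n\mathbb E\int f_j(S_{j-1}+y)\,d(F_j-G_j)(y).\tag{2}$$

Given a CDF $G$ on $[0,1]$, define four CDFs on $[0,1]$ by their values for $0\le x<1$:
$$G^{U,0}=(G-\epsilon)^+,\qquad G^{L,0}=\min(G+\epsilon,1),$$
$$G^{U,1}=\min\{G^{L,0},\max(G^{U,0},\tau)\},\qquad G^{L,1}(x)=\begin{cases}G^{U,0}(x),&x<z,\\G^{L,0}(x),&x\ge z.\end{cases}$$
Choose $\tau,z\in[0,1]$ so that the last two have the same mean as $G$. This is possible because their means are continuous in the parameter, and each family joins $G^{U,0}$ to $G^{L,0}$. Such shapes are familiar from probability boxes (Utkin and Destercke 2009). Let $Y^{U,k}$ and $Y^{L,k}$ be sums of independent variables with CDFs $G_j^{U,k}$ and $G_j^{L,k}$.

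**Theorem 4.1** (Exact bounds). *Let $k\in\{0,1\}$ and $\alpha\in(0,1)$. Every $(\epsilon,k)$-admissible $X$ satisfies*
$$\operatorname{CVaR}_\alpha(Y^{L,k})\le\operatorname{CVaR}_\alpha(X)\le\operatorname{CVaR}_\alpha(Y^{U,k}),\tag{3}$$
*and both bounds are attained. Moreover,*
$$|\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(Y)|\le\operatorname{CVaR}_\alpha(\mathrm{Bin}(n,\epsilon))\le\min\Big\{\frac{n\epsilon}\alpha,\ (e-1)n\epsilon+\ln\frac1\alpha\Big\}.\tag{4}$$

*Proof.* We claim that, for every nondecreasing convex $f:\mathbb R\to\mathbb R$,
$$\int f\,dG_j^{L,k}\le\int f\,dF_j\le\int f\,dG_j^{U,k}.$$
For $k=0$ this is stochastic dominance. For $k=1$ we use the crossing argument of Karlin and Novikoff (1963). On $[0,1)$, the function $F_j-G_j^{U,1}$ is nonpositive where $F_j\le\tau$ and nonnegative elsewhere. It integrates to zero because the means agree. If $x_0$ separates the two regions and $f'$ is the right derivative, then
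$$\int f\,d(G_j^{U,1}-F_j)=\int_0^1(F_j-G_j^{U,1})(x)\,(f'(x)-f'(x_0))\,dx\ge0.$$
The function $G_j^{L,1}-F_j$ has the same sign pattern around $z$, which proves the claim.

Now apply (2) to $f=(\cdot-t)^+$, with $Y^{U,k}$ or $Y^{L,k}$ in place of $Y$. Each $f_j$ is nondecreasing and convex, so $\pi_{Y^{L,k}}\le\pi_X\le\pi_{Y^{U,k}}$. This gives (3). Both extreme sums are admissible, so the bounds are attained.

For (4), write $Y_j=G_j^{-1}(U_j)$ with independent uniform $U_j$. Replacing $Y_j$ by $1$ when $U_j\le\epsilon$ produces the law $G_j^{U,0}$. Replacing it by $0$ when $U_j>1-\epsilon$ produces $G_j^{L,0}$. In each case the total moves by at most a variable $Z\sim\mathrm{Bin}(n,\epsilon)$, and subadditivity gives the first inequality. Finally, $\operatorname{CVaR}_\alpha(Z)\le\mathbb EZ/\alpha$, and Jensen's inequality gives $\exp(\operatorname{CVaR}_\alpha(Z))\le\mathbb Ee^Z/\alpha\le e^{(e-1)n\epsilon}/\alpha$. $\square$

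For $n=1$ and $k=0$, integrating the quantiles of $G^{U,0}$ and $G^{L,0}$ turns (3) into the formulas of Theorem 2.1. As in that theorem, each side of (3) with $k=0$ uses only the corresponding one-sided hypotheses.

We now turn to the size of the error for general $k$. Put
$$L=\ln\frac1\alpha,\qquad\theta=\sqrt{\frac{L}{n\sigma^2}},\qquad\mathcal R_k=n\epsilon\,\theta^k+\theta\min(n\epsilon,1)+\mathbf 1_{\{k=3\}}\frac{\epsilon\,\theta}{\sigma^2}\ln\frac1\theta .$$

**Theorem 4.2** (Error bound). *For every $k\ge0$ there are constants $C_k>0$ and $\theta_k\in(0,1)$ such that, whenever $\alpha\le1/2$ and $\theta\le\theta_k$,*
$$\Delta_k(n,\epsilon,\sigma,\alpha)\le C_k\mathcal R_k .$$

**Theorem 4.3** (Sharpness). *For every $k\ge0$ there are constants $c_k,\alpha_k>0$ such that, after decreasing $\theta_k$ if necessary,*
$$\Delta_k(n,\epsilon,\sigma,\alpha)\ge c_k\mathcal R_k$$
*whenever $\alpha\le\alpha_k$, $\theta\le\theta_k$ and $\epsilon\le\sigma^2\le1/16$.*

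The condition $\theta\le\theta_k$ allows $\alpha$ to be exponentially small in $n\sigma^2$. The first three cases are as follows.

| Matched moments | Order of the worst-case error |
|---|---|
| none | $n\epsilon$ |
| mean | $\epsilon\sqrt{nL}/\sigma$ |
| mean and variance | $\epsilon L/\sigma^2+(\sqrt L/\sigma)\min(\epsilon\sqrt n,\,1/\sqrt n)$ |

Each term of $\mathcal R_k$ is realized by a different construction. The first comes from the lowest unmatched moment. The second comes from moving a discrete auxiliary law off its lattice. The third comes from choosing the fourth moment according to the history.

**Corollary 4.4** (Horizon-free bound). *There is an absolute constant $C$ such that, for all $k\ge2$, $\alpha\le1/2$ and $n\ge1$,*
$$\Delta_k(n,\epsilon,\sigma,\alpha)\le C\Big(\frac{\sqrt{\epsilon L}}\sigma+\frac{\epsilon L}{\alpha\sigma^2}\Big).\tag{5}$$
*If also $\sigma^2\le1/16$, $\alpha\le\min(\alpha_k,\theta_k)$ and $\epsilon L\le\alpha^2\sigma^2$, then $\sup_n\Delta_k$ equals $\sqrt{\epsilon L}/\sigma$ up to factors depending only on $k$.*

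*Proof.* We have $\Delta_k\le\Delta_2$. If $\theta\le\theta_2$, apply Theorem 4.2 and $\min(n\epsilon,1)\le\sqrt{n\epsilon}$. Otherwise $n\le L/(\theta_2\sigma)^2$, and (4) applies. Under the additional assumptions the first term of (5) dominates. Theorem 4.3 with $n=\lceil1/\epsilon\rceil$ gives the matching lower bound. $\square$

By Theorem 4.3, no horizon-free bound exists for $k\le1$.

Theorem 2.1 cannot give (5), even when supplied with the exact uniform distance between the CDFs of the totals. Let $G$ be uniform on $\{0,\frac12,1\}$, and let the $X_j$ be independent with law $(1-\epsilon)G+\epsilon\,\mathrm{Beta}(\frac14,\frac14)$. The first two moments match. The sum $Y$ has an atom of order $n^{-1/2}$, while the atoms of $X$ have total mass $(1-\epsilon)^n$. For large $n$ the distance $\epsilon_n$ is therefore at least of order $n^{-1/2}$. The upper bound of Theorem 2.1 exceeds $\operatorname{CVaR}_\alpha(Y)$ by at least
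$$\min(1,\epsilon_n/\alpha)\,(n-\operatorname{CVaR}_\alpha(Y)),$$
which grows at least like $\sqrt n$. The bound (5) remains $O(\sqrt\epsilon)$.

## 5 Concentration Inequalities

Suppose that every $G_j$ equals a law $G$ whose first $k$ moments are known. Let $\hat G$ be the empirical CDF of $m$ independent single-stage samples from $G$. For $\delta\in(0,1)$, put $\eta=\sqrt{\ln(2/\delta)/(2m)}$ and $\epsilon'=\min(1,\epsilon+2\eta)$.

**Corollary 5.1.** *With probability at least $1-\delta$, there is a CDF $\check G$ on $[0,1]$ that has the known moments and satisfies $\|\check G-\hat G\|_\infty\le\eta$, and every such $\check G$ has the following property. For all $n$, every $X$ that is $(\epsilon,k)$-admissible for $G$ is $(\epsilon',k)$-admissible for $\check G$.*

*In particular, let $k\ge2$, let $\sigma^2$ be the variance of $G$, and let $\check Y$ be a sum of $n$ independent draws from $\check G$. On this event, for all $n$, all $\alpha\le1/2$ and all such $X$,*
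$$|\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(\check Y)|\le C\Big(\frac{\sqrt{\epsilon'L}}\sigma+\frac{\epsilon'L}{\alpha\sigma^2}\Big).$$

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\|\hat G-G\|_\infty\le\eta$ with probability at least $1-\delta$. On this event $G$ itself is a possible choice of $\check G$, and every choice is within $2\eta$ of $G$. Apply the triangle inequality and Corollary 4.4. $\square$

The number of samples needed for a given accuracy thus does not grow with the horizon.

## 6 Conclusions

Imposing the discrepancy bound at each stage gives exact CVaR bounds for $k\le1$ and sharp error rates for every $k$. Two matched moments are necessary and sufficient for a worst-case error that is bounded uniformly in the horizon. The results require bounded stage costs and independent auxiliary stages. Theorem 4.1 is fully explicit, but we have not computed the constants in Theorem 4.2 and its corollaries.

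# Supplemental Material

## A Proof of Theorem 4.2

The positive constants $c,C$ depend only on $k$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

Put $\sigma_j^2=\operatorname{Var}Y_j$, $V_i=\sum_{j\le i}\sigma_j^2$, $s=\sqrt{V_n}$ and $\epsilon_j=\min(\epsilon,\sigma_j^2)$. For $\lambda\in[0,1]$, let $M_i=\mathbb Ee^{\lambda(Y_1+\dots+Y_i)}$ and $M=M_n$. Under the tilted measure $\tilde P$, the $Y_j$ are independent with laws proportional to $e^{\lambda y}dG_j(y)$. The density of each tilted law lies in $[1/e,e]$, so tilting changes each variance by a factor of at most $e$.

**Lemma A.1.** *For an admissible $X$ and smooth $f$,*
$$\Big|\int f\,d(F_j-G_j)\Big|\le\epsilon\int_0^1|f^{(k+1)}(y)|\,dy .$$
*If $k\ge2$, then $\epsilon$ may be replaced by $\epsilon_j$. Moreover, for every $t$,*
$$|\pi_X(t)-\pi_Y(t)|\le\begin{cases}\epsilon\sum_jP(H_{j-1}\ge t-1),&k=0,\\ \epsilon\sum_jP(|H_{j-1}-t|\le1),&k\ge1.\end{cases}\tag{6}$$

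*Proof.* Let $D_0=G_j-F_j$, and for $m\ge1$ let $D_m(a)=\frac1{m!}\int((y-a)^+)^m\,d(F_j-G_j)(y)$. On $[0,1]$ we have $D_m(a)=\int_a^1D_{m-1}$. Hence $\sup_{[0,1]}|D_m|$ is nonincreasing in $m$ and at most $\epsilon$. Taylor's formula and moment matching give $\int f\,d(F_j-G_j)=\int_0^1f^{(k+1)}D_k$, which proves the first claim.

Let $k\ge2$. If $a\ge\mathbb EY_j$, the integral of $((y-a)^+)^2$ under either law lies in $[0,\sigma_j^2]$. If $a<\mathbb EY_j$, moment matching lets us replace the integrand by $-((a-y)^+)^2$, and the same reasoning applies. Thus $|D_2|\le\sigma_j^2$, which proves the second claim.

Finally, $D_1$ vanishes on $[1,\infty)$ and is constant on $(-\infty,0]$, where it vanishes if $k\ge1$. For $f=(\cdot-t)^+$, the $j$th term of (2) is $\mathbb ED_1(t-S_{j-1}-R_j)$. Since $H_{j-1}=S_{j-1}+Y_j+R_j$, this gives (6). $\square$

The next lemma is a form of the classical tilting estimate of Cramér and of Bahadur and Ranga Rao (1960).

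**Lemma A.2.** *Let $0<\beta\le7/8$ and $q=q_\beta^Y$, and suppose $s^2\ge C\ln(1/\beta)$ with $C$ large enough. There is $\lambda\in[1/s,1]$ such that*
$$\lambda s\asymp\sqrt{\ln(1/\beta)},\qquad\frac{Me^{-\lambda q}}s\asymp\beta\lambda,\qquad P(Y\ge t)\le C\beta e^{-\lambda(t-q)}\quad\text{for all }t.\tag{7}$$
*If $\beta$ is below an absolute constant, we may also require $\tilde{\mathbb E}Y=q$.*

*Proof.* By Berry–Esseen, $Y$ falls in any unit interval with $\tilde P$-probability at most $C/s$. Summing over unit intervals gives, for $0<\lambda\le1$,
$$P(Y\ge t)=Me^{-\lambda t}\,\tilde{\mathbb E}[e^{-\lambda(Y-t)};Y\ge t]\le\frac{CMe^{-\lambda t}}{\lambda s}.$$
The third claim in (7) therefore follows from the second.

Let $\mu_\lambda=\tilde{\mathbb E}Y$ and $T(\lambda)=Me^{-\lambda\mu_\lambda}/(\lambda s)$. For a small constant $\lambda_0$ and $1/s\le\lambda\le\lambda_0$, Berry–Esseen gives $\tilde P(0<Y-\mu_\lambda\le1/\lambda)\ge c/(\lambda s)$. Consequently
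$$cT(\lambda)\le P(Y>\mu_\lambda)\le P(Y\ge\mu_\lambda)\le CT(\lambda).\tag{8}$$
The second derivative of $\ln M$ is the tilted variance, so $\lambda\mu_\lambda-\ln M\asymp(\lambda s)^2$. Thus $-\ln T(\lambda)\asymp(\lambda s)^2$ on this range.

Suppose $\beta$ is small. Take $\lambda_1$ and $\lambda_2$ to be a small and a large constant multiple of $\sqrt{\ln(1/\beta)}/s$, so that $T(\lambda_1)\ge\sqrt\beta$ and $T(\lambda_2)\le\beta^2$. Both lie in $[1/s,\lambda_0]$. By (8), $\mu_{\lambda_1}\le q\le\mu_{\lambda_2}$. Choose $\lambda\in[\lambda_1,\lambda_2]$ with $\mu_\lambda=q$. Then (8) gives $T(\lambda)\asymp\beta$.

For the remaining $\beta$, take $\lambda=1/s$. Chebyshev's inequality gives $|q-\mathbb EY|\le Cs$, and $1\le Me^{-\lambda\mathbb EY}\le C$. Hence (7) holds. $\square$

For the rest of this section, take $q$ and $\lambda$ from Lemma A.2 with $\beta=7\alpha/4$. Since $\ln(1/\beta)\asymp L$, we have $\lambda\le C\theta$. A small $\theta_k$ ensures that the lemma applies and that $\lambda$ is as small as needed.

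**Lemma A.3.** *There is $d\asymp n\epsilon\lambda^k$ such that every admissible $X$ satisfies*
$$P(X\ge t)\le C\alpha e^{-\lambda(t-q-d)}\quad\text{for all }t,\tag{9}$$
$$q-C(d+1/\lambda)\le q_\alpha^X\le\operatorname{CVaR}_\alpha(X)\le q+C(d+1/\lambda).\tag{10}$$

*Proof.* Let $W$ be an independent variable with the logistic CDF $\ell(x)=(1+e^{-2\lambda x})^{-1}$. The function $\ell$, and hence every mixture $u$ of its translates, satisfies
$$|u^{(k+1)}|\le C\lambda^ku',\qquad u'(x+y)\le e^{2\lambda|y|}u'(x).$$
Lemma A.1 gives $|\int u(x+y)\,d(F_j-G_j)(y)|\le C'\epsilon\lambda^ku'(x)$ for a constant $C'$.

Put $a=e^4C'\epsilon\lambda^k$ and $d=na$. We may assume $\lambda a\le1$. Then $u'\ge e^{-4}u'(x)$ on $[x-a,x+1+a]$, and so
$$\int u(x+y-a)\,dG_j(y)\le\int u(x+y)\,dF_j(y)\le\int u(x+y+a)\,dG_j(y).$$
Replacing the stages one at a time, from last to first, yields
$$\mathbb E\ell(Y-t-d)\le\mathbb E\ell(X-t)\le\mathbb E\ell(Y-t+d).\tag{11}$$

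By (7) and (11),
$$P(X\ge t)\le2\,\mathbb E\ell(X-t)\le2P(Y\ge t-d+W)\le C\alpha e^{-\lambda(t-q-d)}\,\mathbb Ee^{-\lambda W}.$$
Since $\mathbb Ee^{-\lambda W}$ is an absolute constant, this is (9). Integrating gives $\pi_X(q+d)\le C\alpha/\lambda$, which proves the last inequality of (10).

For the first inequality, let $t=q-d-1/\lambda$. By (11),
$$P(X\ge t+W)\ge\ell(1/\lambda)P(Y\ge q)\ge\frac{7\alpha}{4(1+e^{-2})}>\frac{3\alpha}2 .$$
For $r>0$ we have $\mathbb E[e^{-\lambda W};W<-r]\le2e^{-\lambda r}$. Applying (9) conditionally on $W$ therefore gives
$$P(X\ge t+W)\le P(X\ge t-r)+C\alpha e^{2\lambda d-\lambda r}.$$
Take $r=2d+C''/\lambda$ with $C''$ large. Then $P(X\ge t-r)>\alpha$, so $q_\alpha^X\ge t-r$. $\square$

For $h\ge1$, let $\mathcal B_h$ consist of the continuous integrable functions whose Fourier transforms vanish outside $[-1/h,1/h]$. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K$ be the Schwartz function with $\hat K=\chi$, and put $K_h=K(\cdot/h)/h$.

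**Lemma A.4.** *Let $R$ be a sum of independent $[0,1]$-valued variables with total variance $v$, and let $r=\sqrt{h^2+v}$. For $g\in\mathcal B_h$ and $0\le m\le k+1$, the function $u(x)=\mathbb Eg(x+R)$ satisfies*
$$\|u^{(m)}\|_1\le Cr^{-m}\|g\|_1,\qquad\|u^{(m)}\|_\infty\le Cr^{-m-1}\|g\|_1 .$$

*Proof.* Center the summands, and let $\phi_j$ and $v_j$ be their characteristic functions and variances. Let $|\xi|\le2$. Symmetrization and the inequality $\cos x\le1-cx^2$ on $[-2,2]$ give $|\phi_j(\xi)|\le e^{-cv_j\xi^2}$. Also $|\phi_j'(\xi)|\le v_j|\xi|$. The product $\phi=\prod_j\phi_j$ therefore satisfies $|\phi|\le e^{-cv\xi^2}$ and $|\phi'|\le Cv|\xi|e^{-cv\xi^2}$.

We have $u^{(m)}=g*\kappa$, where $\hat\kappa(\xi)=(i\xi)^m\chi(h\xi)\phi(\xi)$. Since $h|\xi|\le2$ on the support of $\hat\kappa$,
$$|\hat\kappa(\xi)|+|\hat\kappa'(\xi)|/r\le Cr^{-m}e^{-cr^2\xi^2}.$$
Fourier inversion gives $\|\kappa\|_\infty\le Cr^{-m-1}$. Cauchy–Schwarz with weight $1+x^2/r^2$ and Plancherel's identity give $\|\kappa\|_1\le C\sqrt r\,(\|\hat\kappa\|_2+\|\hat\kappa'\|_2/r)\le Cr^{-m}$. $\square$

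The next lemma shows that, with two matched moments, dependence cannot concentrate $X$ on a short interval. Its self-bounding step is in the spirit of the induction of Bolthausen (1982).

**Lemma A.5.** *Let $k\ge2$. There is a constant $c_1\in(0,1/2]$ such that, if $n\epsilon\lambda^{k+1}\le c_1$, every admissible $X$ and every $t$ satisfy*
$$P(|X-t|\le1)\le CMe^{-\lambda t}/s,\tag{12}$$
$$|\pi_X(t)-\pi_Y(t)|\le\frac{CMe^{-\lambda t}}s\big(1+n\epsilon\lambda^{k-1}+\Sigma\big),\qquad\Sigma=\sum_j\frac{\epsilon_j}{(1+V_n-V_j)^{(k-1)/2}}.\tag{13}$$

*Proof.* Applying Lemma A.1 to $e^{\lambda y}$ at each stage gives
$$\mathbb Ee^{\lambda S_i}\le M_i(1+e\epsilon\lambda^{k+1})^i\le CM_i .\tag{14}$$
Let
$$\Psi(x)=\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-\xi)^2\cos(\xi x)\,d\xi .$$
Then $\Psi(x)\asymp(1+x^2)^{-1}$, and $\Psi_h=\Psi(\cdot/h)/h$ belongs to $\mathcal B_h$. For $0\le j\le i\le n$, define the finite quantities
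$$r_{ji}=\sqrt{h^2+V_i-V_j},\qquad Q_i=\sup_z\frac{\mathbb E[e^{\lambda S_i}\Psi_h(S_i-z)]}{M_i},\qquad A=\max\{1,\max_iQ_ir_{0i}\}.$$
Until we fix $h$ and $c_1$, no constant depends on them.

*Step 1: a comparison inequality.* Every $u\in\mathcal B_h$ satisfies $|u|=|u*K_h|\le C|u|*\Psi_h$. Together with (14), this gives, for all $y$,
$$\mathbb E[e^{\lambda S_i}|u(S_i+y)|]\le CM_i\min\{Q_i\|u\|_1,\|u\|_\infty\}.\tag{15}$$

Let $g\in\mathcal B_h$. Write $\mathcal D=\lambda+\frac d{dx}$ and $T_{ji}g(x)=\tilde{\mathbb E}g(x+Y_{j+1}+\dots+Y_i)$. Apply (2) to the first $i$ stages with $f(x)=e^{\lambda x}g(x)$. For $l\in\{0,2\}$,
$$f_j^{(k+1)}(x)=\frac{M_i}{M_j}e^{\lambda x}u_j(x),\qquad u_j=\mathcal D^{k+1-l}T_{ji}\mathcal D^lg\in\mathcal B_h .$$
By Lemma A.4, both $\|u_j\|_1$ and $r_{ji}\|u_j\|_\infty$ are at most $C(\lambda+1/r_{ji})^{k+1-l}\|\mathcal D^lg\|_1$. Since $r_{0,j-1}^2+r_{ji}^2\ge r_{0i}^2$, we also have $\min(Q_{j-1},1/r_{ji})\le\sqrt2A/r_{0i}$. Lemma A.1 and (15) now give
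$$\Big|\frac{\mathbb E[e^{\lambda S_i}g(S_i)]}{M_i}-T_{0i}g(0)\Big|\le\frac{CA\|\mathcal D^lg\|_1}{r_{0i}}\sum_{j=1}^i\epsilon_j\Big(\lambda+\frac1{r_{ji}}\Big)^{k+1-l}.\tag{16}$$

*Step 2: bounding $A$.* Since $\sigma_j^2\le h^2$, comparison with an integral gives
$$\sum_{j=1}^i\sigma_j^2r_{ji}^{-3}\le C\int_{h^2}^\infty x^{-3/2}dx\le C/h .\tag{17}$$
Take $l=0$ and $g=\Psi_h(\cdot-z)$. Because $k+1\ge3$, the sum in (16) is at most $C(c_1+1/h)$. Lemma A.4 gives $T_{0i}g(0)\le C/r_{0i}$. Taking suprema over $z$ and $i$, we obtain
$$A\le C+CA(c_1+1/h).$$
Fix $h$ large and $c_1$ small, so that the last term is at most $A/2$. Then $A\le C$, and therefore
$$\mathbb E\frac{e^{\lambda X}}{1+(X-t)^2}\le\frac{CM}s\quad\text{for all }t.\tag{18}$$
This implies (12).

*Step 3: the function $x^+$.* Write $x^+=e^{\lambda x}g_0(x)$, so that $\hat g_0(\xi)=(\lambda+i\xi)^{-2}$. Split $g_0=g+w$, where $g=g_0*K_{2h}\in\mathcal B_h$. Then $\mathcal D^2g=K_{2h}$, so $\|\mathcal D^2g\|_1\le C$.

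The transform $\hat w=(1-\chi(2h\xi))(\lambda+i\xi)^{-2}$ vanishes for $|\xi|\le1/(2h)$. Hence $\|\hat w\|_1+\|\hat w''\|_1\le C$ uniformly in $\lambda$, and $|w(x)|\le C/(1+x^2)$.

Now $\pi_X(t)=e^{-\lambda t}\,\mathbb E[e^{\lambda X}(g+w)(X-t)]$, and likewise for $Y$. Bound each of the two terms containing $w$ by (18). Bound the difference of the terms containing $g$ by (16), with $i=n$ and $l=2$. This gives (13). $\square$

**Proof of Theorem 4.2.** For $k\le1$, put $c_1=1/2$. The sum $Y$ is itself admissible, so (10) bounds the error by $C(n\epsilon\lambda^k+1/\lambda)$. If $n\epsilon\lambda^{k+1}>c_1$, this is at most $Cn\epsilon\theta^k$, as required.

Assume now that $n\epsilon\lambda^{k+1}\le c_1$, so that $\lambda d\le C$. By (1), it suffices to bound $|\pi_X(t)-\pi_Y(t)|/\alpha$ at $t\in\{q_\alpha^X,q_\alpha^Y\}$. At these points, (10) and (7) give
$$t\ge q-C/\lambda,\qquad Me^{-\lambda t}/s\le C\alpha\lambda .\tag{19}$$

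*Case $k=0$.* Applying (9) to the hybrids gives $P(H_{j-1}\ge t-1)\le C\alpha$. By (6), the error is at most $Cn\epsilon$.

*Case $k=1$.* By Theorem 4.1 we may assume that the $X_j$ are independent. Since $|\int y^2\,d(F_j-G_j)|\le\epsilon$, every hybrid has variance at least $s^2-n\epsilon$. This is at least $s^2/2$, because $n\epsilon\le c_1/\lambda^2$ and $\lambda\ge1/s$. Inequality (14) also holds for $k=1$. Tilting each hybrid and applying Berry–Esseen therefore gives (12) for it. By (6) and (19), the error is at most $Cn\epsilon\lambda$.

*Case $k\ge2$.* Use (6) with (12) for the hybrids, and compare with (13). By (19), the error is at most
$$C\lambda\min\{n\epsilon,\ 1+n\epsilon\lambda^{k-1}+\Sigma\}.$$
It remains to bound $\Sigma$, using $V_n-V_j\ge(n-j)\sigma^2$.

- For $k=2$, $\Sigma\le2\epsilon\sqrt n/\sigma\le Cn\epsilon\theta$.
- For $k=3$, $\Sigma\le\epsilon+\epsilon\sigma^{-2}\ln(1+L/\theta^2)\le Cn\epsilon\theta^2+2\epsilon\sigma^{-2}\ln(1/\theta)$.
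- For $k\ge4$, (17) with $h=1$ gives $\Sigma\le C$.

Since $\lambda\le C\theta$, the error is at most $C\mathcal R_k$ in each case. $\square$

## B Proof of Theorem 4.3

For $k=0$, let the $Y_j$ be uniform on $[0,0.9]$ and put $X_j=Y_j+\epsilon/10$. The variances exceed $1/16$, the discrepancy is $\epsilon/9$, and the error is $n\epsilon/10\ge\mathcal R_0/20$.

For $k\ge1$ we realize the terms of $\mathcal R_k$ separately. We use integer-valued stages and rescale them to $[0,1]$ at the end, which changes only constants.

**The construction.** Put $N=k+1$, $p=16\sigma^2$ and
$$G=(1-p)\delta_0+p\,\mathrm{Unif}\{0,\dots,N\}.$$
After division by $N$, its variance lies between $p/12=4\sigma^2/3$ and $p$. All the independent $n$-stage sums below have standard deviation $s\asymp\sqrt{np}$.

Write $\nabla f(x)=f(x+1)-f(x)$ and $Bf(x)=f(x-1)$. Let $D$ be the signed measure with $\int f\,dD=\nabla^{k+1}f(0)$. It annihilates polynomials of degree at most $k$. Put $u_0=c_2\epsilon$ with $c_2$ small. For $|u|\le u_0$, the law $G+uD$ is within $\epsilon$ of $G$ and has the same first $k$ moments. Each of its atoms is within a factor of two of the corresponding atom of $G$.

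Tilt any such law by $\lambda\in[0,1]$. Let $\tilde p_i$ be the mass function of a sum of $i$ independent copies, and put $r=\sqrt{1+ip}$. The atoms at $0$ and $1$ have orders $1$ and $p$, so the characteristic function of one copy has modulus at most $e^{-cp\xi^2}$ on $[-\pi,\pi]$. The computation of Lemma A.4, with Fourier series in place of Fourier integrals, gives for $m\le k+1$
$$\|(B-1)^m\tilde p_i\|_1\le Cr^{-m},\qquad\|(B-1)^m\tilde p_i\|_\infty\le Cr^{-m-1}.\tag{20}$$
Moreover, when $r$ exceeds a constant,
$$\tilde p_i(x)\ge c/r\quad\text{for every integer $x$ within $r$ of the mean.}\tag{21}$$
Indeed, by Berry–Esseen the average of $\tilde p_i$ over $\lceil\sqrt r\rceil$ consecutive integers starting at $x$ is at least $c/r$. By (20), this average differs from $\tilde p_i(x)$ by $O(r^{-3/2})$.

Finally, let $Z_u$ be a sum of $n$ independent copies of a law $\Gamma+uD$ on finitely many integers. Let $P_u$ be the mass function of a sum of $n-1$ copies. For integers $x$ and $t$ we have $\nabla^2(x-t)^+=\mathbf 1\{x=t-1\}$, and therefore
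$$\partial_u\pi_{Z_u}(t)=n\,[(B-1)^{k-1}P_u](t-1).\tag{22}$$

**The term $n\epsilon\theta^k$.** Take $\Gamma=G$, $0\le u\le u_0$ and $t=q_\alpha^{Z_u}$. Lemma A.2 with $\beta=\alpha$ gives a tilt $\lambda\asymp\theta$ under which $Z_u$ has mean $t$, and $Me^{-\lambda t}/s\asymp\alpha\theta$. Since $P_u(x)=M_{n-1}e^{-\lambda x}\tilde p_{n-1}(x)$, the right side of (22) equals
$$nM_{n-1}e^{-\lambda(t-1)}\big[\big((e^\lambda-1)+e^\lambda(B-1)\big)^{k-1}\tilde p_{n-1}\big](t-1).$$
Expand the power. By (21), the term without differences is at least $c\lambda^{k-1}/s$. By (20), each other term has modulus at most $C\lambda^{k-1}s^{-1}(\lambda s)^{-m}$ for some $m\ge1$. Since $\lambda s\asymp\sqrt L$, the first term dominates when $\alpha_k$ is small. Thus $\partial_u\pi_{Z_u}(t)\ge cn\alpha\theta^k$.

The function $u\mapsto\operatorname{CVaR}_\alpha(Z_u)$ is the minimum of the polynomials $t+\pi_{Z_u}(t)/\alpha$ over $t=0,\dots,nN$. Outside a finite set its derivative is that of any minimizing polynomial, and hence is at least $cn\theta^k$. Taking $Y=Z_0$ and $X=Z_{u_0}$ gives an error of at least $cn\epsilon\theta^k$. This also settles $k=1$, since $\mathcal R_1\le2n\epsilon\theta$.

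**The term $\theta\min(n\epsilon,1)$, for $k\ge2$.** Let $G^e$ be the law of twice a variable with law $G$. Put $\gamma=c_3\min(\epsilon,1/n)$ with $c_3\le1$, and take
$$\Gamma=(1-\gamma)G^e+\gamma2^{-N}|D|,\qquad|u|\le2^{-N}\gamma .$$
Each law $\Gamma+uD$ is a mixture of $G^e$ with an exceptional component of weight $\gamma$. These laws share their first $k$ moments and lie within $\epsilon$ of one another. After division by $2N$, their variance is at least $(1-\gamma)4\sigma^2/3\ge\sigma^2$.

Let $Y=Z_0$ and $t=q_\alpha^Y$, and take the tilt of Lemma A.2 under which $Y$ has mean $t$. The moment generating functions and tilted means of $\Gamma+uD$ and $G^e$ differ by $O(\gamma)$, and the tilted weight of the exceptional component is $O(\gamma)$. Since $n\gamma\le1$, for $|x-t|\le k$ the mass $P_u(x)$ is of order $Me^{-\lambda t}$ times its tilted counterpart.

With tilted probability at least $c$, no stage is exceptional. Conditionally on this event the sum of $n-1$ stages has mean $t+O(1)$, and (21) applies to half of it. An odd sum, in contrast, requires an exceptional stage. We take a union bound over that stage and bound the atoms of the remaining sum by $C/s$ using Berry–Esseen. For $|x-t|\le k$, these two observations give
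$$P_u(x)\ge c\alpha\theta\quad(x\text{ even}),\qquad P_u(x)\le Cn\gamma\,\alpha\theta\quad(x\text{ odd}),$$
with constants independent of $c_3$.

In (22), all even points carry coefficients of the same sign, and at least one occurs because $k\ge2$. For small $c_3$, the derivative therefore has constant sign in $u$ and modulus at least $cn\alpha\theta$. Choose $u=\pm2^{-N}\gamma$ so that $\pi_{Z_u}(t)<\pi_Y(t)$, and put $X=Z_u$. By (1), the error is at least $cn\gamma\theta$, which is of order $\theta\min(n\epsilon,1)$.

**The logarithmic term, for $k=3$.** Let each $Y_j$ have law $G$, and let $t=q_\alpha^Y$. Take the tilt $\lambda\asymp\theta$ under which $Y$ has mean $t$. Put
$$r_j=\sqrt{1+(n-j)p},\qquad J=\{j:r_j\le1/\lambda\},\qquad f_j(x)=\mathbb E(x+R_j-t)^+ .$$
Since $\lambda^2np\asymp L$ is large, $j-1\ge n/2$ for every $j\in J$. For $j\in J$, give $X_j$ the conditional law
$$G-u_0\operatorname{sgn}\big(\nabla^4f_j(S_{j-1})\big)D,$$
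and use $G$ at the other stages. The sum $X$ is admissible, and (2) gives
$$\pi_Y(t)-\pi_X(t)=u_0\sum_{j\in J}\mathbb E|\nabla^4f_j(S_{j-1})|.\tag{23}$$

We first compare the law of $S_i$ with the unperturbed law. Let $\rho_i(x)=e^{\lambda x}P(S_i=x)/M_i$ and $\bar\rho=\max_{i\ge n/2}\|\rho_i\|_\infty$. Apply (2) to the first $i$ stages and the function $y\mapsto e^{\lambda y}\mathbf 1\{y=x\}$. Using (20) and $\lambda\le1/r_j$ on $J$, we get
$$\|\rho_i-\tilde p_i\|_\infty\le u_0\bar\rho\sum_{j\in J,\,j\le i}\|(e^\lambda B-1)^4\tilde p_{i-j}\|_1\le Cu_0\bar\rho\sum_{m\ge0}(1+mp)^{-2}\le Cc_2\bar\rho .$$
For small $c_2$, this and (20) imply $\bar\rho\le C/s$. Hence
$$\|\rho_i-\tilde p_i\|_\infty\le Cc_2/s.\tag{24}$$

Fix $j\in J$. The function $\omega(x)=\nabla^2f_j(x)=P(R_j=t-1-x)$ is a mass function with variance at most $Cr_j^2$. By Chebyshev's inequality, a block $I$ of $b\le Cr_j$ consecutive integers around its mean has mass at least $3/4$. Thus
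$$\omega(I-b)-2\omega(I)+\omega(I+b)\le-1 .$$
The left side is a linear combination of the values of $\nabla^2\omega$ on $I^*=(I-b)\cup I\cup(I+b)$, with coefficients in $[0,b^2]$. It follows that
$$\sum_{x\in I^*}|\nabla^4f_j(x)|\ge c/r_j^2 .\tag{25}$$

Every $x\in I^*$ equals $t-\mathbb ER_j+O(r_j)$, and the mean of $\tilde p_{j-1}$ is $t-\mathbb ER_j+O(1+\lambda r_j^2)$. Their distance is $O(1/\lambda)=O(s/\sqrt L)$. For small $\alpha_k$ and $c_2$, (21) and (24) therefore give $\rho_{j-1}(x)\ge c/s$. Also $\ln(M/M_{j-1})=\lambda\mathbb ER_j+O(1)$, because $\lambda r_j\le1$. Consequently, for $x\in I^*$,
$$P(S_{j-1}=x)=M_{j-1}e^{-\lambda x}\rho_{j-1}(x)\ge cMe^{-\lambda t}/s\ge c\alpha\theta .$$
Combining this with (1), (23) and (25) gives
$$\operatorname{CVaR}_\alpha(Y)-\operatorname{CVaR}_\alpha(X)\ge cu_0\theta\sum_{j\in J}r_j^{-2}\ge\frac{cu_0\theta}p\ln\frac1{\lambda^2}\ge\frac{c\,\epsilon\,\theta}{\sigma^2}\ln\frac1\theta .$$

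Thus $\Delta_k$ is at least a constant multiple of each term of $\mathcal R_k$, and hence of their sum. $\square$
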